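# Posterior Model Consistency in Variable Selection as the Design Approaches Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many residual degrees of freedom, $m=n-k-1$, Bayesian variable selection needs in order to be consistent for every normal regression design with $n$ observations and $k$ regressors. Under the hierarchical uniform model prior, a single degree of freedom is enough for the $g$-prior with $g=n$ and for the Zellner–Siow prior. For the intrinsic priors the necessary and sufficient condition is that $m-\log n/(1-\log 2)$ diverge to $+\infty$ faster than $\sqrt{\log n}$.

Orthogonal designs are asymptotically least favorable. Below the threshold, their posterior given pure noise concentrates on models containing almost all the regressors. Gaussian designs need only $m\to\infty$. With a $\mathrm{Beta}(\alpha,\beta)$ prior on the inclusion probability the threshold is multiplied by $2\alpha-\beta$, and it disappears when $\beta>2\alpha$. Under an identifiable nonnull model of fixed size, no residual degree of freedom is needed.

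## 1. Introduction

Screening experiments, wavelet expansions and change point models often have almost as many regressors as observations. In such problems the relevant quantity is the number $m=n-k-1$ of residual degrees of freedom left by the full model. Our question is how large $m$ must be for the posterior probability of the true model to tend to one.

Moreno, Girón and Casella (2015), hereafter MGC, studied three Bayes factors for $k=O(n^b)$. Their Theorem 3(ii) asserts that all three are consistent under the hierarchical uniform model prior for every $b\le1$, and they recommend the one derived from intrinsic priors. Their argument replaces each residual sum of squares by its limit before summing over the models, so it does not control the joint fluctuations of the Bayes factors. We confirm their conclusion when $\limsup k/n<1$, and well beyond. However, it fails near saturation for the recommended procedure, and we locate the failure exactly.

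The consistency results closest to ours stop short of this region. Rossell (2022) covers beta-binomial model priors when the largest model has size $o(n)$. Yang and Womack (2019) allow $k/n\to f<1$, with a Poisson prior on the model size and conditions on the design. Moreno, Girón and Casella (2010) and Moreno, Serrano-Pérez and Torres-Ruiz (2025) treat pairs of models.

Some difficulties with large models are known. A saturated model has Bayes factor one against the null model (Bayarri et al., 2012; Berger et al., 2016), and it can trap a Markov chain (Yang, Wainwright and Jordan, 2016). Berger, García-Donato and Pericchi (2026) criticize the weight that the hierarchical uniform prior gives to the full model, and they consider the $\mathrm{Beta}(1,2)$ prior among several alternatives. We know of no earlier threshold in terms of $m$.

The threshold has a simple source. For intrinsic priors and an orthogonal design, each of the largest $\sqrt n$ or so model sizes contributes about as much to the posterior odds as the full model does. The full model contributes roughly $(2/e)^{m/2}$, so the balance occurs at $(1-\log2)m=\log n$. The main work is to show that no pattern of collinearity makes matters worse.

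### 1.1 Notation

Each $S\subseteq\{1,\dots,k\}$ indexes a normal linear model $M_S$ with an intercept and the regressors in $S$. The intercept-only model is $M_0$. The design has full rank, $N=n-1$ and $m=N-k\ge0$.

We identify the centered vectors of $\mathbb R^n$ with $\mathbb R^N$. The centered regressors form an $N\times k$ matrix $X$, and the design is *orthogonal* if these columns are. The centered response, divided by the true error standard deviation, is $z\sim\mathcal N(\mu,I)$, and $u=z/\|z\|$. Let $P_S$ project onto the span of the columns in $S$, and put
$$\mathcal B_S=1-\|P_Su\|^2,\qquad R=I-P_{\{1,\dots,k\}},\qquad V=\|Rz\|^2\sim\chi^2_m .$$

Limits are taken along arbitrary sequences of designs, so we may pass to subsequences. A *cone* is an event that depends on $z$ only through $u$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $S$. The positive constants $c,C$ may change from line to line.

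### 1.2 Summary

Section 2 expresses consistency through the posterior odds. Section 3 describes the priors and bounds these odds. Section 4 gives the consistency theorems, and Section 5 compares the procedures. The longer proofs are in the appendices.

## 2. Posterior Model Consistency

Our model priors give equal probability to models of equal size. Let $w_j$ be the prior odds of the class of models of size $j$ against $M_0$. Let $Z_j$ be the average over that class of the Bayes factors $B_S$ against $M_0$. Then
$$\Pr(M_0\mid y)=\frac1{1+\Omega},\qquad \Omega=\sum_{j=1}^k w_jZ_j. \tag{1}$$

**Definition.** A procedure is *consistent under $M_T$* if $\Pr(M_T\mid y)\to1$ in probability when the data come from $M_T$.

Consistency under $M_0$ therefore means that $\Omega\to0$ in probability. Each $Z_j$ has mean one under $M_0$, so we must decide when these means are carried by rare events.

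## 3. Priors and Bayes Factors

### 3.1 Priors for Model Parameters

For $|S|=j$, the three Bayes factors of MGC have the form
$$B_S=\int (1+g)^{(N-j)/2}(1+g\mathcal B_S)^{-N/2}\,\pi_j(dg). \tag{2}$$
The distribution $\pi_j$ is given by:

- $g=n$, for $B^{g=n}$;
- $g=n/\chi^2_1$, for the Zellner–Siow mixture $B^{\rm Mix}$;
- $g=n/\{(j+2)\sin^2\varphi\}$ with $\varphi$ uniform on $(0,\pi/2)$, for the intrinsic Bayes factor $B^{\rm IP}$.

Substitution gives formulas (2)–(4) of MGC. For the last representation see also Womack, León-Novelo and Casella (2014).

### 3.2 Priors for Models

Regressors are included independently with probability $\theta$, and $\theta\sim\mathrm{Beta}(\alpha,\beta)$ for fixed $\alpha,\beta>0$. The hierarchical uniform prior is the case $\alpha=\beta=1$, for which $w_j=1$. In general, Stirling's formula gives, uniformly in $0\le j\le k$,
$$w_j\asymp (j+1)^{\alpha-1}\Big(\frac{k-j+1}{k+1}\Big)^{\beta-1},\qquad\text{and hence}\qquad w_j\le C(j+1)^\alpha . \tag{3}$$
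We set
$$\lambda=2\alpha-\beta,\qquad \Lambda=V-m\log2-\lambda\log n .$$

### 3.3 Bayes Factors as Likelihood Ratios

Define $Q_S=\int\mathcal N(0,I+gP_S)\,\pi_{|S|}(dg)$. The following invariance property is classical; see Berger, Pericchi and Varshavsky (1998).

**Lemma 1.** *The Bayes factor $B_S$ is the density of the law of $u$ under $Q_S$ with respect to its law under $M_0$. In particular, $E_0[B_S1_E]=Q_S(E)$ for every cone $E$.*

*Proof.* The direction of a $\mathcal N(0,\Sigma)$ vector has density $|\Sigma|^{-1/2}(u^\top\Sigma^{-1}u)^{-N/2}$ with respect to the uniform distribution. For $\Sigma=I+gP_S$ this is the integrand of (2). ∎

We use the lemma as in the testing approach to consistency of Schwartz (1965). By Markov's inequality, a partial sum of (1) tends to zero in probability on a cone $E$ whenever
$$\sum_j w_j\max_{|S|=j}Q_S(E)\to0, \tag{4}$$
the sum being over the same sizes $j$.

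### 3.4 Bounds on the Posterior Odds

Small models never cause difficulty.

**Lemma 2.** *There is an absolute constant $\varepsilon\in(0,1)$ such that, for all three Bayes factors and all designs, $\sum_{1\le j\le\varepsilon N}w_jZ_j\to0$ in probability under $M_0$.*

*Proof.* See Appendix A. ∎

We keep this $\varepsilon$ from now on. The next lemma is the central one. It detects that many more than $\sqrt k$ regressors have been omitted, without knowing which ones, without a variance estimate and without any condition on the design. Tests of sparsity with unknown variance in the orthogonal case are studied by Carpentier and Verzelen (2019).

**Lemma 3.** *Let $P_S$ be the projections associated with any basis of $\mathbb R^k$. For $h>0$ let*
$$\mathcal S_h=\{S:\ |S|\ge\varepsilon k,\ h\le k-|S|\le2h\}.$$
*There is a cone $A_h\subseteq\mathbb R^k$ such that, for all $S\in\mathcal S_h$ and $g\ge1/2$,*
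$$\mathcal N(0,I)(A_h^c)+\mathcal N(0,I+gP_S)(A_h)\le C\exp\{-c(h^2/k)^{1/8}\}.$$
*The constants depend only on $\varepsilon$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Consider $B^{\rm IP}$ under $M_0$, and let $L=10(\alpha+2)$.*

*(i) If $m>L\log n$, then $\Omega\to0$ in probability.*

*(ii) If $m\le L\log n$ and $\omega_n\to\infty$, then $\Omega\,1\{\Lambda\ge\omega_n\}\to0$ in probability.*

*(iii) If $m\le L\log n$ and the design is orthogonal, then*
$$\Omega\ge e^{O_P(1)}(m+1)^{-1/2}e^{-\Lambda/2}.$$

*Proof.* See Appendix C. ∎

## 4. Posterior Model Consistency for $k\le n-1$

### 4.1 Sampling from the Null Model

**Theorem 1.** *If $m\ge1$, the procedures based on $B^{g=n}$ and $B^{\rm Mix}$ are consistent under $M_0$ for every sequence of designs and all $\alpha,\beta$. If $m=0$ and the model prior is hierarchical uniform, then $\Pr(M_0\mid y)\le1/2$ for all three Bayes factors.*

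*Proof.* Take a unit vector $e$ in the range of $R$, and let $E=\{N(e^\top u)^2\ge n^{-1/2}\}$. The null probability of $E$ tends to one.

Let $|S|=j>\varepsilon N$. Under both priors the event $g<n^{3/4}$ has negligible probability. Given $g\ge n^{3/4}$, we have $(e^\top z)^2\sim\chi_1^2$ and $\|P_Sz\|^2\sim(1+g)\chi_j^2$. Hence
$$\mathcal N(0,I+gP_S)(E)\le P(\chi^2_j<\varepsilon N/2)+P(\chi_1^2\ge\varepsilon n^{1/4}/2),$$
which is negligible. Now apply (3), (4) and Lemma 2.

When $m=0$, the full model has Bayes factor one by (2), so $\Omega\ge1$. ∎

**Theorem 2.** *Consider $B^{\rm IP}$ under $M_0$, and suppose that $\lambda\ne0$ or $m\to\infty$.*

*(i) For every sequence of designs, $\Pr(M_0\mid y)\ge1\{\Lambda>0\}-o_P(1)$.*

*(ii) For orthogonal designs, $\Pr(M_0\mid y)=1\{\Lambda>0\}+o_P(1)$.*

*Consequently,*
$$\inf_X E_0\Pr(M_0\mid y)=P(\chi_m^2>m\log2+\lambda\log n)+o(1). \tag{5}$$

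*Proof.* If $m>L\log n$, then $\Lambda$ has mean at least $m/10$ and variance $2m$. Thus $P(\Lambda>0)\to1$, and Lemma 4(i) gives both assertions. Assume from now on that $m\le L\log n$.

If $\lambda\le0$, Chebyshev's inequality shows that $\Lambda\to\infty$ in probability. Lemma 4(ii), with $\omega_n$ growing slowly enough, gives $\Omega\to0$.

If $\lambda>0$, then $P(|\Lambda|\le2\log\log n)\to0$. Indeed, when $m\le\sqrt{\log n}$ we have $\Lambda/\log n\to-\lambda$ in probability. Otherwise the density of $V$ is bounded by $C/\sqrt m\le C(\log n)^{-1/4}$.

On $\{\Lambda>2\log\log n\}$, Lemma 4(ii) gives $\Omega\to0$. On $\{\Lambda<-2\log\log n\}$, Lemma 4(iii) gives $\Omega\to\infty$ for orthogonal designs. This proves (i) and (ii), and (5) follows by taking expectations. ∎

**Corollary 1.** *The intrinsic procedure is consistent under $M_0$ for all designs if and only if it is so for orthogonal designs. This happens:*

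*(i) for $\beta<2\alpha$, if and only if*
$$\frac{(1-\log2)\,m-(2\alpha-\beta)\log n}{\sqrt{\log n}}\to+\infty;$$

*(ii) for $\beta=2\alpha$, if and only if $m\to\infty$;*

*(iii) for $\beta>2\alpha$, always, even when $m=0$.*

*Proof.* If $\lambda=0$ and $m$ is bounded along a subsequence, Lemma 4(iii) gives inconsistency for orthogonal designs. In the other cases (5) applies. Its right side tends to one if $\lambda<0$, or if $\lambda=0$ and $m\to\infty$.

For $\lambda>0$, the central limit theorem shows that it tends to one exactly when $m\to\infty$ and $\{(1-\log2)m-\lambda\log n\}/\sqrt m\to\infty$. This is equivalent to the condition in (i), as one sees by treating $m\le L\log n$ and $m>L\log n$ separately. ∎

Theorem 2 also describes the transition. Suppose that $\lambda>0$ and $\{(1-\log2)m-\lambda\log n\}/\sqrt{2m}\to\zeta$. For orthogonal designs, $\Pr(M_0\mid y)$ then converges in law to a Bernoulli variable with mean $\Phi(\zeta)$, where $\Phi$ is the standard normal distribution function.

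The next result shows where the lost mass goes.

**Corollary 2.** *Consider $B^{\rm IP}$ under $M_0$. For every design and every $m$, the nonnull models that omit at least $\sqrt n\log^5n$ regressors have total posterior odds against $M_0$ tending to zero in probability. On the other hand, Theorem 2(ii) remains true after deleting all models that omit fewer than $\sqrt k/4$ regressors.*

*Proof.* See Appendix C. ∎

### 4.2 Gaussian Designs

**Theorem 3.** *Consider $B^{\rm IP}$ with the hierarchical uniform prior. For any sequence of designs, consistency under $M_0$ requires $m\to\infty$. If the regressor values are independent standard normal variables, independent of the errors, then $m\to\infty$ is also sufficient, with probability taken over the design and the response.*

*Proof.* See Appendix D. ∎

Thus orthogonality makes the null model harder to recover. A nearly square Gaussian matrix has directions that almost every submodel nearly misses. These directions act as additional residual degrees of freedom.

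### 4.3 Sampling from an Alternative Model

Let the true model $M_T$ have fixed size $t\ge1$. We assume that
$$\|\mu\|^2=O(n),\qquad \liminf_{n\to\infty}\ \min_{S\not\supseteq T,\ |S|\le K\log n}\frac{\|(I-P_S)\mu\|^2}{n}>0\quad\text{for every }K>0. \tag{6}$$
The ratio in (6) is twice the pseudo-distance $\delta_n$ of MGC. It is constrained only for models of logarithmic size.

**Theorem 4.** *Under (6), all three procedures are consistent under $M_T$, for all $\alpha,\beta$ and all $k\le n-1$.*

*Proof.* See Appendix E. ∎

## 5. Concluding Remarks

Table 1 collects the answers for the hierarchical uniform prior.

**Table 1.** *Conditions on $m$ for consistency. Those under $M_0$ are necessary and sufficient.*

| Bayes factor | $M_0$, all designs | $M_0$, Gaussian designs | $M_T$ satisfying (6) |
|---|---|---|---|
| $B^{g=n}$, $B^{\rm Mix}$ | $m\ge1$ | $m\ge1$ | none |
| $B^{\rm IP}$ | $\dfrac{m-\log n/(1-\log2)}{\sqrt{\log n}}\to\infty$ | $m\to\infty$ | none |

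For large models the intrinsic priors allow $g$ to be close to one. This accounts for the power that MGC observed, and it also lets nearly saturated models imitate noise. About $3.26\log n$ residual degrees of freedom are needed to rule them out.

Removing the few largest models does not help. By Corollary 2, a cap on the model size must remove $n^{1/2+o(1)}$ sizes. A simpler remedy is to change the model prior. The $\mathrm{Beta}(1,2)$ prior lies exactly on the boundary, and any $\mathrm{Beta}(1,\beta)$ prior with $\beta>2$ restores consistency for every full rank design.

These results are asymptotic. They assume normal errors and a true model of fixed size.

## Appendix A: Proof of Lemma 2

Here and below we use standard exponential concentration of chi-square variables, together with
$$P(\chi_j^2\ge s)\le2^{j/2}e^{-s/4}\quad(s\in\mathbb R),\qquad P(\chi^2_j\le sj)\le(es)^{j/2}\quad(s>0). \tag{7}$$

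Put $\ell_j=\log(eN/j)$, so that $\binom kj\le e^{j\ell_j}$. Choose $\varepsilon\in(0,1)$ with $64e\,\varepsilon\log(e/\varepsilon)\le1/4$. Let $E$ be the cone on which $\|P_Su\|^2\le16j\ell_j/N$ whenever $1\le|S|=j\le\varepsilon N$. By (7) and a union bound,
$$P_0(E^c)\le P(\chi_N^2<N/2)+\sum_{1\le j\le\varepsilon N}\Big(\frac{\sqrt2\,j}{eN}\Big)^j\to0 .$$

On $E$ we have $\|P_Sz\|^2\le(32j\ell_j/N)\|(I-P_S)z\|^2$. Under all three priors, $g\ge n/(j+\log^2n)$ except with negligible probability. For such $g$, (7) gives
$$\mathcal N(0,I+gP_S)(E)\le P(\chi^2_{N-j}>2N)+\eta_j^{j/2},\qquad \eta_j=\frac{64e\,\ell_j(j+\log^2n)}{n}.$$
The first term is negligible. For large $n$ all $\eta_j$ are at most $1/2$, and $\eta_j\to0$ for each fixed $j$. Thus (4) follows from (3) by dominated convergence. ∎

## Appendix B: Proof of Lemma 3

Put $\nu=h^2/k$. We may assume that $\nu$ is large and that $\mathcal S_h$ is nonempty, so $\nu\le k$. As is usual in minimax testing, we build the test from a least favorable mixture. The symbols introduced here are local to this appendix.

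**1. Two matrix inequalities.** For $S\in\mathcal S_h$ write
$$P=P_S,\quad x=|S|/k,\quad p=x(1-x),\quad \Delta=P-xI,\quad \Gamma=(1-2x)\Delta .$$
Then $\operatorname{tr}\Delta=0$, $\|\Delta\|_{\rm op}\le1$, $\Delta^2=\Gamma+pI$ and $\varepsilon h/k\le p\le2h/k$.

Primes refer to a second set $S'$. Put $a=\operatorname{tr}\Delta\Delta'$ and $f=\operatorname{tr}\{(\Delta\Delta')^2\}$. First,
$$|f|\le\|\Delta\Delta'\|_F^2=\operatorname{tr}\Gamma\Gamma'+kpp'. \tag{8}$$
Second, since $\Delta\Delta'-\Delta'\Delta=PP'-P'P$,
$$\|\Delta\Delta'\|_F^2-f=\tfrac12\|PP'-P'P\|_F^2=\operatorname{tr}PP'-\|PP'P\|_F^2\le a+kxx'-|S\cap S'|. \tag{9}$$
The inequality holds because $\operatorname{tr}PP'=a+kxx'$ and $PP'P$ is the identity on the span of the basis vectors in $S\cap S'$.

**2. The mixture.** Choose a distribution on $\mathcal S_h$ that minimizes
$$D=\mathsf E(3a+a^2+2f),$$
where $S$ and $S'$ are independent draws from it. Put $K_1=\mathsf E\Delta$, $K_2=\mathsf E\Gamma$ and $U=\mathsf Ea^2$.

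We have $\mathsf Ea=\|K_1\|_F^2$ and, by the Cauchy–Schwarz inequality,
$$\mathsf E|S\cap S'|=\sum_l\mathsf P(l\in S)^2\ge k(\mathsf Ex)^2 .$$
So (8) and (9) give $\mathsf Ef\ge\|K_2\|_F^2+\varepsilon^2\nu-\|K_1\|_F^2$. Therefore
$$D\ge\|K_1\|_F^2+2\|K_2\|_F^2+U+2\varepsilon^2\nu. \tag{10}$$

Now fix any $S\in\mathcal S_h$, and let $\mathsf E'$ average over $S'$ alone. Put
$$a_r=\operatorname{tr}K_r\Delta\ \ (r=1,2),\qquad v=\mathsf E'a^2,\qquad b=\mathsf E'(a^2+2f).$$
Moving mass toward $S$ cannot decrease $D$, and the kernel $3a+a^2+2f$ is symmetric. This gives the first inequality below, and (8) gives the second:
$$3a_1+b\ge D,\qquad \mathsf E'|f|\le\mathsf E'\|\Delta\Delta'\|_F^2\le|a_2|+4\nu. \tag{11}$$

**3. The test.** With $\tau=1/600$, let $A_h$ be the cone on which the following five homogeneous polynomials are all nonpositive:
$$H_{r,\pm}=\pm z^\top K_rz-\tau D\,\frac{\|z\|^2}{k},\qquad H_3=\mathsf E'(z^\top\Delta'z)^2-(2k\,\mathsf Ep+\tau D)\frac{\|z\|^4}{k^2}.$$

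By scale invariance we may take $z\sim\mathcal N(0,\Sigma)$ with $\Sigma=I+\rho\Delta$. Here $\rho=0$ under the null, and $\rho=g/(1+gx)\in[1/3,1/\varepsilon]$ under the alternative. In both cases $\operatorname{tr}\Sigma=k$ and $\|\Sigma\|_{\rm op}\le1/\varepsilon$. Hence $\|z\|^2/k$ and $\|z\|^4/k^2$ have standard deviations $O(k^{-1/2})$.

The Gaussian moment formulas and (10) give
$$EH_{r,\pm}=\pm\rho a_r-\tau D,\qquad \operatorname{sd}H_{r,\pm}\le CD\nu^{-1/2}. \tag{12}$$
Also,
$$E(z^\top\Delta'z)^2=\rho^2(a^2+2f)+4\rho\operatorname{tr}\Gamma'\Delta+2kp',\qquad E\|z\|^4=k^2+O(k).$$
It follows that
$$EH_3=\rho^2b+4\rho a_2-\tau D+O(D/\nu). \tag{13}$$

To bound the variance of $H_3$, write $z=\Sigma^{1/2}\xi$ and $M'=\Sigma^{1/2}\Delta'\Sigma^{1/2}$. Expand $\mathsf E'(\xi^\top M'\xi)^2$ in Hermite polynomials. The component of degree four has coefficient tensor $\mathsf E'M'\otimes M'$, so its variance is at most
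$$C\|\mathsf E'\Delta'\otimes\Delta'\|_F^2=CU.$$
The component of degree two has coefficient matrix
$$\mathsf E'\{2(\operatorname{tr}M')M'+4M'^2\}=\Sigma^{1/2}\,\mathsf E'\{2\rho a\Delta'+4\Delta'^2+4\rho\Delta'\Delta\Delta'\}\,\Sigma^{1/2}.$$
Its three parts satisfy
$$\|\mathsf E'a\Delta'\|_F^2\le v\sqrt U,\qquad \|\mathsf E'\Delta'^2\|_F^2\le\|K_2\|_F^2+4\nu,\qquad \|\mathsf E'\Delta'\Delta\Delta'\|_F^2\le|a_2|+4\nu .$$
The first bound is the Cauchy–Schwarz inequality applied to $\mathsf E[a(S,S')a(S,S'')\cdot a(S',S'')]$, with $S',S''$ independent and $S$ fixed. The second uses $\Delta'^2=\Gamma'+p'I$, and the third uses (11).

The term of $H_3$ involving $\|z\|^4$ has standard deviation at most $C(h+D)/\sqrt k\le CD\nu^{-1/2}$. Altogether,
$$\operatorname{sd}H_3\le C\{D\nu^{-1/2}+\rho(v\sqrt D+|a_2|)^{1/2}\}. \tag{14}$$

**4. The errors.** Under the null, (12)–(14) show that all five means are at most $-\tau D/2$. All five standard deviations are at most $CD\nu^{-1/2}$.

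Under the alternative, suppose first that $\max_r|a_r|\ge D/100$. Then one of the quadratic polynomials has mean at least $\tau D$ and standard deviation at most $CD\nu^{-1/2}$.

Otherwise (11) gives $b\ge0.97D$ and $v\le b+2|a_2|+8\nu\le Cb$. Since $\rho\ge1/3$, for large $\nu$ we get
$$EH_3\ge\rho^2(b-12|a_2|)-\tau D-CD/\nu\ge b/20,\qquad \operatorname{sd}H_3\le Cb\,\nu^{-1/4}.$$

In every case the relevant means are at least $c\nu^{1/4}$ standard deviations away from zero. A polynomial $H$ of degree at most four in Gaussian variables satisfies
$$P(|H-EH|>s\operatorname{sd}H)\le Ce^{-c\sqrt s}$$
with absolute constants (Janson, 1997, Theorem 6.7). Taking $s=c\nu^{1/4}$ proves the lemma. ∎

## Appendix C: Proofs of Lemma 4 and Corollary 2

**1. A bound from the residuals.** For real $q$, let $F_q=\{N\|Ru\|^2\ge q\}$. Let $|S|=j>\varepsilon N$. The intrinsic prior has $g\ge n/(j+2)$. Under $Q_S$ we may therefore write, with $\xi$ standard normal,
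$$\|z\|^2=\|\xi\|^2+g\|P_S\xi\|^2\ge\|\xi\|^2+\frac n{j+2}\|P_S\xi\|^2 .$$
The right side is at least $2N(1-n^{-1/3})$, except with negligible probability. When it is, $F_q$ implies $V\ge2q(1-n^{-1/3})$.

Under $Q_S$, the variable $V\sim\chi_m^2$ is independent of $(I-R)z$. So for every cone $A$ determined by $(I-R)z$, (7) gives
$$Q_S(A\cap F_q)\le Q_S(A)\,2^{m/2}\exp\{-q(1-n^{-1/3})/2\}+\text{negligible}. \tag{15}$$

**2. Part (i).** Take $q=0.9m$, and let $A$ be the whole space. Then $P_0(F_q)\to1$. For large $n$, the main term in (15) is at most $e^{-m/10}\le n^{-\alpha-2}$. Apply (3), (4) and Lemma 2.

**3. Part (ii).** We may assume that $\omega=\omega_n\le\log\log n$. Apply Lemma 3 to $(I-R)z$ with $h=2^s\omega\sqrt k$, $s=0,1,\dots$, and let $A$ be the intersection of the resulting cones. Then
$$P_0(A^c)\le C\sum_{s\ge0}\exp\{-c(2^s\omega)^{1/4}\}\to0 .$$
Suppose that $|S|=k-i>\varepsilon N$ and $i\ge\omega\sqrt k$. Since $g\ge n/(n+1)\ge1/2$,
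$$Q_S(A)\le C\exp\{-c(i^2/k)^{1/8}\}. \tag{16}$$

By (3), $w_{k-i}\asymp n^{\alpha-\beta}(i+1)^{\beta-1}$ whenever $k-i>\varepsilon N$. Using $Q_S(A)\le1$ for $i<\omega\sqrt k$ and (16) otherwise, we obtain
$$\sum_{j>\varepsilon N}w_j\max_{|S|=j}Q_S(A)\le C\omega^\beta n^{\lambda/2}.$$

Take $q=m\log2+\lambda\log n+\omega/2$, which is $O(\log n)$. By (15),
$$\sum_{j>\varepsilon N}w_j\max_{|S|=j}Q_S(A\cap F_q)\le C\omega^\beta e^{-\omega/4}+o(1)\to0 .$$
Under $M_0$ we have $N\|Ru\|^2=V+o_P(1)$, so $P_0(\{\Lambda\ge\omega\}\setminus F_q)\to0$. Part (ii) now follows from (4) and Lemma 2.

**4. Part (iii).** Choose coordinates in which the regressors lie along the first $k$ axes. Put
$$\gamma=\frac{gN}{\|z\|^2},\qquad a_l=(1+g)^{1/2}e^{-\gamma z_l^2/2},\qquad \bar a=\frac1k\sum_{l\le k}a_l .$$
Suppose that $S$ omits a set $J$ of $i$ regressors. Since $1+s\le e^s$, the integrand of (2) is at least
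$$(1+g)^{m/2}e^{-\gamma V/2}\prod_{l\in J}a_l. \tag{17}$$

We retain only $\sqrt k/4\le i\le\sqrt k/2$ and $\varphi\ge\pi/2-(4m+4)^{-1/2}$. This range of $\varphi$ has prior probability of order $(m+1)^{-1/2}$. On it, $|g-1|\le1/(2m+2)$ for large $n$. The estimates that follow are uniform over these $i$ and $\varphi$.

We have $\gamma=g+O_P(n^{-1/2})$ and $V=O_P(m+1)$. So the factor in front of the product in (17) equals $2^{m/2}e^{-V/2}e^{O_P(1)}$.

The function $s\mapsto e^{-\gamma s/2}$ has total variation one on $[0,\infty)$. The empirical distribution function of $z_1^2,\dots,z_k^2$ is uniformly within $O_P(n^{-1/2})$ of that of $\chi_1^2$. Therefore
$$\bar a=\Big(\frac{1+g}{1+\gamma}\Big)^{1/2}+O_P(n^{-1/2})=1+O_P(n^{-1/2}),$$
and $\bar a^{\,i}=e^{O_P(1)}$.

Draw $i$ indices independently with probabilities $a_l/(k\bar a)$. Since $a_l\le2$, the probability of a repetition is at most $i^2/(k\bar a)$. This is at most $1/2$ when $\bar a\ge1/2$, and in that case
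$$\binom ki^{-1}\sum_{|J|=i}\prod_{l\in J}a_l\ \ge\ \frac{i!}{k^i}\sum_{|J|=i}\prod_{l\in J}a_l\ \ge\ \frac{\bar a^{\,i}}2 .$$

Thus $Z_{k-i}\ge e^{O_P(1)}(m+1)^{-1/2}2^{m/2}e^{-V/2}$. The weights $w_{k-i}$ over the retained range sum to order $n^{\lambda/2}$. This proves (iii). ∎

**5. Corollary 2.** If $m>L\log n$, use Lemma 4(i). Otherwise take $\omega=\log\log n$ in step 3. The bound (16) is negligible for $i\ge\sqrt n\log^5n$, so (4) and Lemma 2 give the first assertion.

For the second, deleting models only decreases $\Omega$, while step 4 uses only models with $i\ge\sqrt k/4$. Hence Lemma 4 and the proof of Theorem 2 are unchanged. ∎

## Appendix D: Proof of Theorem 3

**1. Necessity.** Suppose that $m$ is bounded along a subsequence. For the full model and large $n$, we have $g\le4$ with prior probability at least $1/2$. By (2),
$$\Omega\ge Z_k\ge\tfrac12\exp(-2N\|Ru\|^2).$$
Since $N\|Ru\|^2=O_P(1)$, the odds do not tend to zero.

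**2. Sufficiency.** After centering, $X$ is an $N\times k$ standard Gaussian matrix. We use two published bounds, in which $C_1,c_1,c$ are absolute constants.

- The $d$th smallest singular value of an $N\times N$ standard Gaussian matrix exceeds $C_1d/\sqrt N$ with probability at most $e^{-cd}$ (Szarek, 1991; in this form, Wei, 2017, Theorem 1.6).
- The smallest singular value of an $N\times(N-r)$ standard Gaussian matrix is below $c_1r/\sqrt N$ with probability at most $e^{-r}+e^{-cN}$ (Rudelson and Vershynin, 2009, Theorem 1.1).

Fix $\kappa\in(0,1)$ with $(C_1\kappa/c_1)^2\le\varepsilon/10$. For $\varepsilon N<j\le k$, put $r=N-j\ge m$ and $d=\lfloor\kappa r\rfloor$. Let $W_r$ be spanned by orthonormal eigenvectors of $XX^\top$ for its $d$ smallest eigenvalues.

Completing $X$ to a square Gaussian matrix can only increase these eigenvalues. So for each fixed $S$ of size $j$, outside a set of designs of probability $Ce^{-cr}$, every unit vector $e\in W_r$ satisfies
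$$\|P_Se\|^2\le\frac{\|X^\top e\|^2}{s_{\min}(X_S)^2}\le\frac\varepsilon{10}. \tag{18}$$

Let $G_r=\{N\|P_{W_r}u\|^2\ge3d/4\}$. Chi-square concentration gives $P_0(G_r^c)\le Ce^{-cr}$.

Under $Q_S$, condition on $g$ and put $s=gj/N$, which is at least $0.8$ for large $n$. Rescale $z$ to have covariance $\Sigma=(I+gP_S)/(1+s)$. Then $\operatorname{tr}\Sigma=N$ and $\|\Sigma\|_{\rm op}\le1/\varepsilon$, so $\|z\|^2\ge0.9N$ except with probability $e^{-cN}$. Under (18), for unit $e\in W_r$,
$$e^\top\Sigma e\le\frac{1+s/10}{1+s}\le0.6 .$$
Hence, for designs satisfying (18),
$$Q_S(G_r)\le e^{-cN}+P(0.6\chi_d^2\ge0.675d)\le Ce^{-cr}.$$

Apply Lemma 1 given $X$, and then average over $X$. This gives $E[Z_j1_{G_r}]\le Ce^{-cr}$. Since $\sum_{r\ge m}e^{-cr}\to0$, the cones $G_r$ hold simultaneously with probability tending to one, and $\sum_{j>\varepsilon N}Z_j\to0$ in probability. Lemma 2 completes the proof. ∎

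## Appendix E: Proof of Theorem 4

Put $e=\mu/\|\mu\|$. Let $B_e$ be the Bayes factor with $g=n$ for the single regressor $e$. The integrand of (2) can be written as
$$(1+g)^{-j/2}\Big\{1-\frac g{1+g}\|P_Su\|^2\Big\}^{-N/2}.$$
All three priors satisfy $\pi_t([n,2n])\ge c$ and $\int g^{-j/2}\pi_j(dg)\le\{(j+2)/n\}^{j/2}$. By (6), $\mathcal B_T$ is bounded away from zero with probability tending to one. On that event,
$$B_T\ge cn^{-t/2}\max\{B_e,\mathcal B_T^{-N/2}\},\qquad B_S\le\min\Big\{1,\Big(\frac{j+2}n\Big)^{j/2}\Big\}\mathcal B_S^{-N/2}. \tag{19}$$
By (3), the prior odds of the class of size $j$ against $M_T$ are at most $C(j+1)^\alpha\binom kt$. We split the competing models into three groups.

**1. Large models.** By (6), there is $c_0>0$ such that the cone $E=\{(e^\top u)^2\ge c_0\}$ has probability tending to one under $M_T$.

Under $\mathcal N(0,I+gP_S)$, the variable $e^\top z$ has variance at most $1+g$, and $\|P_Sz\|^2\sim(1+g)\chi_j^2$. Thus
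$$Q_S(E)\le P(\chi^2_j<j/2)+P(\chi_1^2\ge c_0j/2)\le2e^{-cj}.$$

The density of $\mathcal N(\mu,I)$ with respect to $\mathcal N(0,I+nee^\top)$ is at most $\sqrt{1+n}\,e^{\|\mu\|^2/(2n)}\le C\sqrt n$. Applying Lemma 1 to $B_e$ and then to $B_S$ gives
$$E_T[B_SB_e^{-1}1_E]\le C\sqrt n\,E_0[B_S1_E]\le C\sqrt n\,e^{-cj}.$$
By (19) and Markov's inequality, there is a constant $K$ such that the models with $j>K\log n$ have total posterior odds $o_P(1)$ against $M_T$.

**2. Small models not containing $T$.** Put $\xi=z-\mu$. By (7) and a union bound, with probability tending to one, $\|P_S\xi\|^2\le8|S|\log n$ for all $S$.

The vector $(I-P_S)\mu$ lies in the range of $P_{S\cup T}$. So (6) gives, uniformly over $S\not\supseteq T$ with $|S|\le K\log n$,
$$\|(I-P_S)z\|^2\ge\|\xi\|^2+cn\ge\|(I-P_T)z\|^2+cn .$$
By (19), $B_S/B_T\le Cn^{t/2}e^{-cn}$. The total prior odds are polynomial in $n$, so this group contributes $o_P(1)$.

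**3. Small models containing $T$.** Let $S\supset T$ have size $j=t+i\le K\log n$, with $i\ge1$. Put $D_S=\|(P_S-P_T)z\|^2\sim\chi_i^2$. With probability tending to one, $D_S\le8i\log n$ for all such $S$.

We also have $\|(I-P_T)z\|^2=N+O_P(\sqrt n)$. So (19) gives, uniformly and with probability tending to one,
$$B_S/B_T\le C(j+2)^{j/2}n^{-i/2}e^{D_S/2}.$$
Direct integration yields
$$E\big[e^{D_S/2}1\{D_S\le8i\log n\}\big]=\frac{(4i\log n)^{i/2}}{\Gamma(i/2+1)}\le(8e\log n)^{i/2}.$$

The supersets of $T$ of size $j$ have total prior odds $\binom jt w_j/w_t$ against $M_T$. By Markov's inequality, their posterior odds, summed over $j$, are
$$O_P\Big((\log n)^{\alpha+3t/2}\sum_{i\ge1}\Big(\frac{C\log^2n}{n}\Big)^{i/2}\Big)=o_P(1).$$
The three groups cover every $S\ne T$, which proves the theorem. ∎
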